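\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Fisher Randomization Tests under the Weak Null and Hidden Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With binary outcomes, Fisher randomization tests in three balanced designs were recently shown to be valid in finite samples for Neyman's weak null. That result requires treatment to be assigned exactly at random. We extend it to Rosenbaum's model of hidden bias, in which the odds of treatment are unknown, may depend on both potential outcomes, and may differ between units by a factor $\Gamma$. For two arms of equal size, we prove that the classical sensitivity bound for Fisher's exact test is valid for the null $\tau\le0$ at every sample size, every $\Gamma\ge1$, and every level $\alpha\le0.05$. It is valid at all levels if rejection also requires the difference in event counts to exceed its null center by three. The same holds for McNemar's test, and the bound for the Bernoulli design is valid for all $\alpha\le1/2$. For unequal arms, twice the bound is valid. Since the bounds are attained under the sharp null, effect heterogeneity costs nothing in a sensitivity analysis of these balanced designs at conventional levels.
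\end{abstract}

\section{Introduction}

The exactness of a Fisher randomization test (FRT) traditionally rests on two premises: the null hypothesis is sharp, and the law of the treatment assignment is known. The first is doubtful when units may respond differently to treatment. The second fails in observational studies and in trials whose allocation may have been subverted.

To fix ideas, let $n$ units have fixed binary potential outcomes $Y_i(1),Y_i(0)$. Unit $i$ receives treatment $A_i\in\{0,1\}$ and reveals $Y_i=Y_i(A_i)$. Write $\tau=\frac1n\sum_i(Y_i(1)-Y_i(0))$. The sharp null and the two weak nulls are
\[
H_{0F}:Y_i(1)=Y_i(0)\text{ for all }i,\qquad H_{0N}:\tau=0,\qquad H_{\le0N}:\tau\le0.
\]
Each premise has been relaxed on its own. Sudijono, Dobriban and Tchetgen Tchetgen \cite{sdt} proved that the FRT is valid for the weak nulls under balanced complete randomization, fair coin flips, and randomized pairs. Rosenbaum's sensitivity analysis \cite{r87,rk90,r02} keeps $H_{0F}$ and maximizes the $p$-value over assignment laws whose bias is at most $\Gamma$.

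Relaxing both is harder, because the bias can favor the units that respond to treatment. Fogarty \cite{f20} showed that for general outcomes the usual paired sensitivity analysis can then exceed its level, even asymptotically, and he restored asymptotic validity by studentizing; see also \cite{f23}. For binary outcomes, Fogarty et al.\ \cite{fsms} combine a normal approximation with an integer program over tables of potential outcomes. Exact sensitivity analyses exist for attributable effects \cite{r01,wilson}. Wilson \cite{wilson} uses them to obtain exact inference on $\tau$ in pairs, through a least favorable imputation and the Bonferroni argument of \cite{rh}.

This note shows that, in the three designs of \cite{sdt}, the sensitivity analysis built for $H_{0F}$ is already exact for the weak null at conventional levels. To our knowledge this was not known for any $\Gamma>1$. The main case is Fisher's exact test. The proof in \cite{sdt} conditions on the total number of events, and conditional validity is false when $\Gamma>1$ (Example \ref{ex}). We therefore compare different totals with one another, by replacing one helped unit and one harmed unit with a suitably randomized pair of unaffected units.

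\section{Main Results}

A \emph{table} is a list of the potential outcomes, and the \emph{type} of unit $i$ is $(Y_i(1),Y_i(0))$. An \emph{event} is an observed outcome equal to one. Fix $\Gamma\ge1$ and put
\[
\kappa=\frac{\Gamma}{1+\Gamma},\qquad \gamma=\frac{\Gamma-1}{\Gamma+1}.
\]
For each design we specify a family of assignment laws with bias at most $\Gamma$. Let $p_\Gamma^+$ be the largest upper-tail FRT $p$-value over this family. Let $p_\Gamma^-$ be the same quantity for the outcomes $1-Y_i$, and let $p_\Gamma^\pm=\min(1,2p_\Gamma^+,2p_\Gamma^-)$. A $p$-value is \emph{valid} for a null at level $\alpha$ if $\Prob(p\le\alpha)\le\alpha$ for every table in the null and every law in the family. In particular, the law may depend on the table.

\paragraph{Completely Randomized Experiments with Hidden Bias.}
Suppose that exactly $m$ units are treated and that
\begin{equation}\label{model}
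\Prob(A=a)\propto\prod_{i=1}^n\omega_i^{a_i}\quad\text{for }\sum_ia_i=m,\qquad \omega_i\in[1/\Gamma,1].
\end{equation}
The weights $\omega_i$ are unknown. This is Rosenbaum's model for two unmatched groups, and at $\Gamma=1$ it is the completely randomized experiment (CRE).

Let $O_T$ and $O_C$ count the events in the two arms, and set $O=O_T+O_C$ and $\Delta=O_T-O_C$. The bound for Fisher's exact test is a noncentral hypergeometric tail \cite[Ch.~4]{r02}:
\begin{equation}\label{pval}
p_\Gamma^+=\sum_{t\ge O_T}q_O(t),\qquad q_o(t)\propto\binom mt\binom{n-m}{o-t}\Gamma^t,
\end{equation}
where each $q_o$ sums to one. For $r,r'\ge0$, define $M(r,r')$ as the solution in $[0,\min(r,r')]$ of
\begin{equation}\label{Mdef}
(r+M)(r'+M)=\Gamma(r-M)(r'-M).
\end{equation}
With equal arms, $M(O,n-O)$ is the value of $\Delta$ at which the sample odds ratio equals $\Gamma$.

\begin{theorem}\label{thm:cre}
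Let $n=2m$ and $\Gamma\ge1$. Under \eqref{model} and $H_{\le0N}$, for every $\alpha\in(0,1)$,
\begin{equation}\label{main}
\Prob\big(p_\Gamma^+\le\alpha\ \text{ and }\ \Delta\ge M(O,n-O)+3\big)\le\alpha.
\end{equation}
If $\alpha\le0.05$, the first condition implies the second. Hence $p_\Gamma^+$ is valid for $H_{\le0N}$ at all levels $\alpha\le0.05$, and $p_\Gamma^\pm$ is valid for $H_{0N}$ at all levels $\alpha\le0.1$.
\end{theorem}

The case $\Gamma=1$ is due to \cite{sdt}, who show there that the second condition can be dropped for all $\alpha\le1/2$. Their counting inequality supplies the base case of our induction. For $\Gamma>1$ we do not know whether the condition can be dropped when $0.05<\alpha\le1/2$.

\paragraph{Bernoulli Experiments with Hidden Bias.}
Now let the $A_i$ be independent with $1-\kappa\le\Prob(A_i=1)\le\kappa$. The centered Horvitz--Thompson statistic used in \cite{sdt} equals $2K/n-1$, where $K=\#\{i:A_i=Y_i\}$. Write
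\[
\bar p(t,c)=\Prob\big(\Bin(t+c,\kappa)\ge t\big).
\]
The bound for this statistic is $p_\Gamma^+=\bar p(K,n-K)$.

\begin{theorem}\label{thm:bre}
For every $\Gamma\ge1$, $p_\Gamma^+$ is valid for $H_{\le0N}$ at all levels $\alpha\le1/2$, and $p_\Gamma^\pm$ is valid for $H_{0N}$ at all levels.
\end{theorem}

This is the simplest of the three designs, because the reference law does not depend on the data.

\paragraph{Matched Pairs with Hidden Bias.}
Let one unit in each pair be treated, independently across pairs, with each of the two assignments having probability at most $\kappa$. Let $N_+$ count the pairs in which only the treated unit has an event, and $N_-$ those in which only the control does. The bound for McNemar's test is $p_\Gamma^+=\bar p(N_+,N_-)$ \cite{r87}.

\begin{theorem}\label{thm:mp}
Under $H_{\le0N}$, for every $\Gamma\ge1$ and $\alpha\in(0,1)$,
\[
\Prob\big(p_\Gamma^+\le\alpha\ \text{ and }\ N_+-N_-\ge\gamma(N_++N_-)+3\big)\le\alpha.
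\]
If $\alpha\le0.05$, the first condition implies the second. Hence $p_\Gamma^+$ and $p_\Gamma^\pm$ are valid at the same levels as in Theorem \ref{thm:cre}.
\end{theorem}

Fogarty's bound on expectations \cite[Lemmas 1 and 2]{f20} gives $\E N_+\le\Gamma\,\E N_-$ under $H_{0N}$. Theorem \ref{thm:mp} controls the rejection probability itself, with no appeal to large samples.

\paragraph{Unbalanced Experiments.}
For Fisher's exact test with unequal arms, the factor of two obtained in \cite{sdt} also survives hidden bias.

\begin{theorem}\label{thm:unb}
Under \eqref{model} with any $0<m<n$, and under $H_{\le0N}$, we have $\Prob(p_\Gamma^+\le\alpha)\le2\alpha$ for all $\alpha\in(0,1)$.
\end{theorem}

\section{Power Comparisons}

The comparison with other exact procedures can be made without simulation. Consider any nonrandomized test that, for each value of $O$, rejects when $O_T$ is large enough. Take a sharp table with $o$ units of type $(1,1)$, give them weight $1$, and give the other units weight $1/\Gamma$. Then $O=o$ and $O_T\sim q_o$. So a test of level $\alpha$ under \eqref{model} can reject only where $p_\Gamma^+\le\alpha$. With equal arms and $\alpha\le0.05$, Theorem \ref{thm:cre} therefore identifies the uniformly most powerful test of $H_{\le0N}$ in this class. The same reasoning applies to paired tests based on $(N_+,N_-)$.

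As an illustration, take the example of \cite{wilson}, which has $N_+=70$, $N_-=30$, and $100$ pairs with two events. Wilson's test of a nonpositive attributable effect evaluates the binomial tail at the least favorable counts $(170,130)$. Theorem \ref{thm:mp} permits the counts $(70,30)$ for testing $\tau\le0$. By a normal approximation to these tails, significance at level $0.05$ is lost near $\Gamma=1.07$ with the former counts and near $\Gamma=1.6$ with the latter.

\section{Discussion}

In the balanced designs above, a conventional sensitivity analysis with a binary outcome can be read as a statement about the average effect. Two questions remain open. One is whether the margin of three in Theorems \ref{thm:cre} and \ref{thm:mp} can be removed for all $\alpha\le1/2$. The margin arises from discretization errors in our proof, and we have no example in which it is needed at these levels. The other is whether the factor of two in Theorem \ref{thm:unb} can be removed when $\Gamma>1$.

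\appendix
\section{Proofs}

The two-sided statements follow from the one-sided ones by a union bound. For Theorem \ref{thm:cre} we alter two units at a time, in the spirit of Hoeffding \cite{hoeffding}, and show that the rejection probability does not decrease. We use three known facts.

\begin{itemize}
\item[(F1)] Take independent integer variables with log-concave mass functions. Their joint conditional laws given that the sum is $r$, and given that it is $r+1$, admit a coordinatewise increasing coupling \cite{efron,strassen}.
\item[(F2)] The hypergeometric generating function has only real zeros \cite{vm}. Rescaling its argument shows that $q_o$ is the law of a sum $S$ of independent Bernoulli variables. Every such sum satisfies $\Prob(S\ge\lfloor\E S\rfloor)\ge1/2$ \cite{js}.
\item[(F3)] In an unbiased CRE with $n=2m$ and $\tau=0$, we have $\Prob(O_T=t,O_C=c)\propto\binom mt\binom mcN(t,c)$, where $N(t,c)=N(c,t)$, and $N(t,c)\le N(t-1,c+1)$ whenever $t\ge c+2$ \cite[Appendix A.1]{sdt}.
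\end{itemize}

Call a set of count pairs $(t,c)$ \emph{monotone} if it is closed under increasing $t$ and under decreasing $c$. Write $p(t,c)$ for \eqref{pval} at $(O_T,O_C)=(t,c)$. The law $q_o$ is that of one of two independent binomials given their sum. By (F1), $p(t,c)$ is therefore nonincreasing in $t$ and nondecreasing in $c$. The same is true of $\bar p$.

We also record some properties of $M$. If $\Gamma=1$ then $M=0$. If $\Gamma>1$, then \eqref{Mdef} says that $M$ is the smaller root of
\begin{equation}\label{quad}
(r+r')M=\gamma(rr'+M^2),
\end{equation}
so that
\[
2\gamma M=r+r'-\sqrt{(1-\gamma^2)(r+r')^2+\gamma^2(r-r')^2}.
\]
Thus $M$ is homogeneous and concave, hence superadditive and nondecreasing. Define
\[
\psi(x)=\frac{\gamma-x}{1-\gamma x},\qquad\text{so that}\qquad\frac{1+x}{1-x}\cdot\frac{1+\psi(x)}{1-\psi(x)}=\Gamma.
\]
This is a decreasing involution of $[-1,1]$, and \eqref{Mdef} reads $M/r=\psi(M/r')$. It follows that $M\le\gamma r$. By concavity and symmetry, $M$ is $1$-Lipschitz in each argument.

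Finally, let $h(\pi)=M(\pi,1-\pi)/\pi$ for $0<\pi<1$, and $h(0)=\gamma$. Then $h$ is nonincreasing with values in $(0,\gamma]$. For $r'>0$ and $\pi=r/(r+r')$,
\begin{equation}\label{h}
M(r,r')=r\,h(\pi)=r'\psi(h(\pi)),\qquad \frac{1-\pi}{h(\pi)}+\pi h(\pi)=\frac1\gamma.
\end{equation}

\subsection{Proofs for the CRE}

\begin{proof}[Proof of Theorem \ref{thm:cre}]
The implication for $\alpha\le0.05$ is Lemma \ref{lem:gate}. To prove \eqref{main}, let $R$ be the set of $(t,c)$ satisfying both conditions. By the properties of $p$ and $M$ above, $R$ is monotone. Changing a unit of type $(0,1)$ to type $(1,1)$ can only increase $O_T$, so we may assume $\tau=0$. The types $(1,0)$ and $(0,1)$ are then equally numerous. We induct on their common number, for all tables and weights at once.

\emph{Extreme weights.} The probability $\Prob(R)$ is a mixture of $\Prob(R\mid A_i=1)$ and $\Prob(R\mid A_i=0)$. Neither depends on $\omega_i$, and the share of the first increases with $\omega_i$. So each weight can be moved to $1$ or $1/\Gamma$ without decreasing $\Prob(R)$.

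By (F1), the treated sets under the two conditional laws can be coupled as $B\cup\{i\}$ and $B\cup\{i'\}$. If $i$ has type $(1,1)$, the first set gives at least as large an $O_T$ and at most as large an $O_C$. For type $(0,0)$ the reverse holds. We may therefore assume that type $(1,1)$ has weight $1$, type $(0,0)$ has weight $1/\Gamma$, and all other weights lie in $\{1,1/\Gamma\}$.

We may also assume that type $(1,1)$ is no more numerous than type $(0,0)$. Otherwise, replace $A_i$ by $1-A_i$, the type by $(1-Y_i(0),1-Y_i(1))$, and $\omega_i$ by $1/(\Gamma\omega_i)$. This exchanges the two types and sends $(t,c)$ to $(m-c,m-t)$, which leaves $R$ invariant.

\emph{Base case.} Suppose that $\Gamma=1$, or that no unit of type $(1,0)$ has the same weight as a unit of type $(0,1)$. This includes all sharp tables. Then $\omega_i=\Gamma^{Y_i(1)-1}$ for all $i$, or $\omega_i=\Gamma^{Y_i(0)-1}$ for all $i$. In either case (F3) gives
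\[
\Prob(O_T=t\mid O=o)\propto q_o(t)N(t,o-t).
\]
The factor $N$ is a nonincreasing function of $|\Delta|$. On the line $t+c=o$, the set $R$ has the form $\{\Delta\ge d_0\}$ with $d_0>0$. Its conditional $q_o$-probability given $|\Delta|=d$ is $\mathbf 1\{d\ge d_0\}\Gamma^d/(1+\Gamma^d)$, which is nondecreasing in $d$. Chebyshev's association inequality yields $\Prob(R\mid O=o)\le q_o(R)\le\alpha$.

\emph{Inductive step.} Otherwise $\Gamma>1$, and there are units of types $(1,0)$ and $(0,1)$ with a common weight $\omega$. Among the other $n-2$ units, let $a$ have type $(1,1)$, let $b\ge a$ have type $(0,0)$, and let $k$ have each of the two remaining types. If $b=0$ then $\Delta=0$, and if $a+k=0$ then $\Delta\le1$. In both cases $\Prob(R)=0$, so assume $b>0$ and $a+k>0$.

Introduce variables $x_1,x_0,z_1,z_0$, and give unit $i$ the linear factor $\omega_ix_{Y_i(1)}+z_{Y_i(0)}$. Identify $(t,c)$ with the monomial $x_1^tx_0^{m-t}z_1^cz_0^{m-c}$. For a polynomial $F$, let $\langle F\rangle$ be the sum of its coefficients over $R$. If $F$ is the product of all $n$ factors, then $\Prob(R)$ is $\langle F\rangle$ divided by a constant that depends only on the weights.

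Let $G$ be the product of the factors of the other $n-2$ units, and take $T>0$ and $E$ from Proposition \ref{prop}. Put
\[
\ell_0=\omega x_0+z_0,\quad \ell_1=\omega x_1+z_1,\quad \xi=\omega(x_1-x_0),\quad \eta=z_1-z_0.
\]
The two chosen units have factors $\ell_0+\xi$ and $\ell_0+\eta$. With $\rho=\omega T$ and $\lambda=\rho/(1+\rho)^2\le1/4$,
\begin{equation}\label{identity}
\lambda\ell_0^2+(1-2\lambda)\ell_0\ell_1+\lambda\ell_1^2-(\ell_0+\xi)(\ell_0+\eta)=\lambda(\xi-\eta/\rho)(\xi-\rho\eta),
\end{equation}
as both sides equal $\lambda(\xi+\eta)^2-\xi\eta$. Moreover $(\xi-\rho\eta)G=\omega E$. Writing $E_\nu$ for the coefficient of a monomial $\nu$, we have
\[
\langle(\xi-\eta/\rho)E\rangle=\sum_\nu E_\nu\Big[\omega\{\mathbf 1_R(\nu x_1)-\mathbf 1_R(\nu x_0)\}+\rho^{-1}\{\mathbf 1_R(\nu z_0)-\mathbf 1_R(\nu z_1)\}\Big].
\]
By monotonicity, the bracket is nonnegative, and it vanishes unless $\nu x_1\in R$ or $\nu z_0\in R$. For such $\nu$, Proposition \ref{prop} gives $E_\nu\ge0$.

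Now multiply \eqref{identity} by $G$ and apply $\langle\cdot\rangle$. We find that $\Prob(R)$ is at most a weighted average of the rejection probabilities of three tables, in which the two chosen units have been given types $(0,0)$ or $(1,1)$. These tables have $\tau=0$, so the induction hypothesis bounds each probability by $\alpha$.
\end{proof}

\begin{proposition}\label{prop}
Let $G$ be as in the inductive step. There exists $T>0$ such that
\[
E=\{(x_1-x_0)-T(z_1-z_0)\}\,G
\]
has $E_\nu\ge0$ whenever $\nu x_1$ or $\nu z_0$ is a pair $(t,c)$ with $t-c\ge M(t+c,n-t-c)+3$.
\end{proposition}

Fix a monomial $\nu$ of degree $n-1$, and let $\nu(w)$ be its exponent in the variable $w$. Let $X_1,X_0,Z_1,Z_0$ be the coefficients in $G$ of $\nu/x_1,\nu/x_0,\nu/z_1,\nu/z_0$, taken to be zero if an exponent is negative. Then
\[
E_\nu=(X_1-X_0)-T(Z_1-Z_0).
\]
The next lemma recovers $\nu$ approximately from these four numbers. It is an analogue of Darroch's comparison of the mode and the mean \cite{darroch}.

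\begin{lemma}\label{lem:mode}
Suppose $X_1,X_0,Z_1,Z_0$ are not all zero. There exist $\phi_1,\phi_0\in[-1,1]$ and $u,v\in[0,k]$ such that, with $u'=k-u$ and $v'=k-v$,
\begin{equation}\label{rel}
\begin{gathered}
(1-\phi_1)X_1=(1+\phi_1)Z_1,\qquad (1-\phi_0)X_0=(1+\phi_0)Z_0,\\
u'X_1/\Gamma\le uZ_0\le u'X_1,\qquad v'X_0/\Gamma\le vZ_1\le v'X_0,
\end{gathered}
\end{equation}
and the numbers
\begin{align*}
\mu(x_1)&=a(1+\phi_1)/2+u, & \mu(x_0)&=b(1-\psi(\phi_0))/2+v,\\
\mu(z_1)&=a(1-\phi_1)/2+v', & \mu(z_0)&=b(1+\psi(\phi_0))/2+u'
\end{align*}
satisfy $|\mu(w)-\nu(w)|\le1$ for each variable $w$.
\end{lemma}

\begin{proof}
Place the variables on a cycle in the order $x_1,z_1,x_0,z_0$. Each of the four types is an edge of this cycle. A term in the expansion of $G$ sends every unit to one end of its edge. Call the term \emph{short at $w$} if its monomial is $\nu/w$. Let $g(w)$ be the total weight of these terms, and call $w$ \emph{active} if $g(w)>0$. For active $w$, let $\Prob_w$ be the law proportional to weight on these terms.

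Consider an edge with ends $w,w'$, at least one of them active. For a unit $i$ on this edge with factor $c_iw+c_i'w'$, put
\[
\pi_i(w)=\frac{c_ig(w)}{c_ig(w)+c_i'g(w')}.
\]
Let $f$ be the number of units of the edge that are sent to $w$. We claim that, for active $w$,
\begin{equation}\label{edge}
0\le\sum_i\pi_i(w)-\E_wf\le1.
\end{equation}
Moving one unit from $w'$ to $w$ turns a term short at $w$ into a term short at $w'$. If $w'$ is inactive, then under $\Prob_w$ every unit of the edge must go to $w$. Also every $\pi_i(w)$ equals one, so \eqref{edge} holds.

Suppose $w'$ is active. The counts on the other three edges are determined by $f$, each being a constant plus or minus $f$. By Newton's inequalities, the total weight on any edge is a log-concave function of its count. So $f$ has mass proportional to $C(f)B(f)$ under $\Prob_w$, and to $C(f)B(f-1)$ under $\Prob_{w'}$, where $B$ and $C$ are log-concave with no internal zeros. Comparing likelihood ratios, the law of $f$ under $\Prob_{w'}$ lies stochastically between the laws of $f$ and $f+1$ under $\Prob_w$. By (F1), the conditional probability that $i$ goes to $w$ is nondecreasing in $f$. Hence $\Prob_w(i\to w)\le\Prob_{w'}(i\to w)$.

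Now adjoin a copy of unit $i$, and consider the terms of the enlarged product with monomial $\nu$. The copy goes to $w$ with probability $\pi_i(w)$, and by symmetry so does $i$. Conditioning on the copy gives
\[
\pi_i(w)=\pi_i(w)\Prob_w(i\to w)+(1-\pi_i(w))\Prob_{w'}(i\to w).
\]
Thus $\Prob_w(i\to w)\le\pi_i(w)\le\Prob_{w'}(i\to w)$. Summing over $i$ proves \eqref{edge}.

On each edge with an active end, allocate the amounts $\sum_i\pi_i(w)$ and $\sum_i\pi_i(w')$ to its ends. On each edge with no active end, allocate the counts of one fixed short term. Let $\mu(w)$ be the total allocated to $w$. If $w$ is active, the two counts at $w$ sum to $\nu(w)-1$ under $\Prob_w$. Then \eqref{edge} gives $|\mu(w)-\nu(w)|\le1$.

For inactive vertices, draw each unit of the fixed term as an arrow toward the end to which it is sent. Let $\mathcal C$ be the set of vertices reachable along arrows from the vertex where the term is short. Reversing a path shows that all of $\mathcal C$ is active. Every unit whose edge meets $\mathcal C$ is already sent into $\mathcal C$, so no term can be short outside $\mathcal C$. Hence $\mathcal C$ is the active set. An inactive $w$ thus receives all its $\nu(w)$ units from edges with no active end, and $\mu(w)=\nu(w)$.

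Finally, let $u$ and $v$ be the amounts of types $(1,0)$ and $(0,1)$ allocated to $x_1$ and $x_0$. For $y\in\{0,1\}$, set $\phi_y=(X_y-Z_y)/(X_y+Z_y)$ if the denominator is positive, and otherwise choose $\phi_y$ to match the allocated counts. The formulas for $\mu$ and the relations \eqref{rel} follow from the definition of $\pi_i$ and the values of the weights. On edges with no active end, \eqref{rel} is trivial.
\end{proof}

We can now choose $T$. Put $s=a+k$ and $n'=a+b+2k\ge2s$, and define
\begin{equation}\label{theta}
\sigma=h(s/n'),\qquad \vartheta(x)=\frac{x}{1-k(1-x^2)/(2s)},\qquad \theta=\vartheta(\sigma),\qquad T=\frac{1+\theta}{1-\theta}.
\end{equation}
Since $k\le s$, the function $\vartheta$ increases from $0$ to $1$ on $[0,1]$. Hence $0<\theta<1$.

\begin{lemma}\label{lem:ineq}
Let $X_1,X_0,Z_1,Z_0\ge0$ satisfy \eqref{rel}. Put
\[
j=u-v',\quad P=u+v',\quad Q=2k-P,\quad o=a+P,\quad \bar M=M(o,b+Q).
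\]
Suppose that $o>0$ and
\begin{equation}\label{hyp}
D:=a\phi_1+j\ge\bar M,\qquad b\psi(\phi_0)-j\ge\bar M.
\end{equation}
Then $X_1-X_0\ge T(Z_1-Z_0)$.
\end{lemma}

\begin{proof}
Let $L_y=X_y+Z_y$, so that $X_y-Z_y=L_y\phi_y$. We must show that
\[
\Theta:=(1-\theta)(X_1-X_0)-(1+\theta)(Z_1-Z_0)=L_1(\phi_1-\theta)+L_0(\theta-\phi_0)\ge0.
\]
If $k=0$, then \eqref{h} and \eqref{hyp} give $\phi_1\ge\sigma=\theta\ge\phi_0$, and we are done. So let $k>0$, and suppose for a contradiction that $\Theta<0$. We will use the identities
\[
2u=P+j,\qquad 2v'=P-j,\qquad 2v=Q+j,\qquad 2u'=Q-j.
\]

\emph{Step 1: two inequalities for $\theta$.} First, for $0\le r\le k$,
\begin{equation}\label{A}
h\Big(\frac{a+2r}{a+b+2r}\Big)\le\theta\Big(1-\frac{r(1-\sigma^2)}{2s}\Big).
\end{equation}
Let $\pi$ be the argument on the left, and put $\pi_*=s/n'\le1/2$ and $\beta=(1-\sigma^2)/(2s)$. If $\pi\ge\pi_*$, then $h(\pi)\le\sigma=\theta(1-\beta k)$, which suffices. Otherwise, subtracting the second identity in \eqref{h} at $\pi$ and at $\pi_*$ gives
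\[
(\pi_*-\pi)(1-\sigma^2)=\Big(1-\frac{\sigma}{h(\pi)}\Big)\big(1-\pi-\pi\sigma h(\pi)\big)\ge\Big(1-\frac{\sigma}{h(\pi)}\Big)(1-2\pi).
\]
Also
\[
\frac{\pi_*-\pi}{1-2\pi}=\frac12\Big(1-\frac{b-a}{b-a-2r}\cdot\frac{a+b+2r}{n'}\Big)\le\frac{k-r}{n'}\le\frac{k-r}{2s}.
\]
So $h(\pi)\le\sigma/(1-\beta(k-r))$. Since $(1-\beta(k-r))(1-\beta r)\ge1-\beta k$, this proves \eqref{A}.

Second, suppose $d:=P-k\ge0$ and $0<\epsilon\le\sigma s-\bar M$. Then
\begin{equation}\label{B}
\epsilon^2+\epsilon s(\sigma^{-1}-\sigma)\le d^2,\qquad 2k\epsilon/\theta\le d^2+\sigma^2k^2-(\sigma k-\epsilon)^2.
\end{equation}
Indeed, $o(b+Q)=(s+d)(n'-s-d)\ge s(n'-s)-d^2$, while $n'/\gamma=(n'-s)/\sigma+\sigma s$ by \eqref{h}. Substituting in \eqref{quad} gives
\[
(\sigma s-\bar M)\big((n'-s)/\sigma-\bar M\big)\le d^2.
\]
As $n'-s\ge s$, the first inequality in \eqref{B} follows. The second follows from the first, because
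\[
s(\sigma^{-1}-\sigma)+2\sigma k-2k/\theta=(\sigma^{-1}-\sigma)(s-k)^2/s\ge0.
\]

\emph{Step 2: consequences of \eqref{rel} and \eqref{hyp}.} We have
\begin{equation}\label{cycle}
uv(1-\phi_1)(1-\phi_0)\le u'v'(1+\phi_1)(1+\phi_0)\le\Gamma^2uv(1-\phi_1)(1-\phi_0).
\end{equation}
If $X_1,Z_1,X_0,Z_0$ are positive, this is the product of the relations \eqref{rel}. Otherwise some but not all of them vanish. Then, in each direction around the cycle, a positive value is followed by a zero, and \eqref{rel} makes both products in \eqref{cycle} vanish.

Let $\sigma_0=h(a/(a+b))$. Then $\sigma\le\sigma_0\le\theta$, by monotonicity of $h$ and by \eqref{A} at $r=0$. Superadditivity gives $\bar M\ge M(a,b)+M(P,Q)$, so
\begin{equation}\label{super}
a(\phi_1-\sigma_0)\ge M(P,Q)-j,\qquad b\big(\psi(\phi_0)-\psi(\sigma_0)\big)\ge M(P,Q)+j.
\end{equation}
Suppose $\phi_0>\sigma_0$. Then \eqref{super} forces $-j>M(P,Q)$ and $\phi_1>\sigma_0$. The former gives $u'v'>\Gamma uv$. Since $\sigma_0\ge h(1/2)=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, we also get $(1+\phi_1)(1+\phi_0)>\Gamma(1-\phi_1)(1-\phi_0)$. Together these contradict \eqref{cycle}. Therefore
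\[
\phi_0\le\sigma_0\le\theta,
\]
and $\Theta<0$ implies $L_1>0$ and $\phi_1<\theta$.

If $j\ge0$, then $\psi(\phi_0)\ge\bar M/(b+Q)=\psi(\bar M/o)$. Thus
\begin{equation}\label{jpos}
j\ge0\quad\Longrightarrow\quad \phi_0o\le\bar M\le D.
\end{equation}
Finally, put
\[
W=\frac{uv+u'v'}{k}=\frac{PQ+j^2}{2k},\qquad C=\theta(a+W).
\]
We have $k(W-j)=2u'v'$, $k(W+j)=2uv$ and $k(P-W)=2uv'$. These give the identity
\[
(a+W)\Theta-L_1(D-C)-L_0(C-\phi_0o)=\tfrac2k\big\{v'(u'X_1-uZ_0)+u(v'X_0-vZ_1)\big\}.
\]
Hence
\begin{equation}\label{master}
(a+W)\Theta\ge L_1(D-C)+L_0(C-\phi_0o).
\end{equation}
Of the inequalities in \eqref{rel}, this uses only the two upper bounds. Note also that $a+W\ge D>0$.

\emph{Step 3: the case $L_1\le L_0$.} Here $\Theta<0$ gives $\phi_1<\phi_0\le\sigma_0$. So $j\ge0$ by \eqref{super}, and then \eqref{jpos} gives $j=D-a\phi_1\ge\phi_0P$. Also $X_1\le X_0$, so $uZ_0\le u'X_0$, which says $2u\le k(1+\phi_0)$. Since $2u=P+j\ge P(1+\phi_0)$, we obtain $P\le k$.

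By \eqref{jpos} and \eqref{master}, $(a+W)\Theta\ge(L_0-L_1)(C-\phi_0o)$. We reach a contradiction by showing $C\ge\phi_0o$. This is clear if $\phi_0\le0$. Otherwise, since $P/o\le k/s$,
\[
\frac Co=\theta\Big(1-\frac{P^2-j^2}{2ko}\Big)\ge\theta\Big(1-\frac{P(1-\phi_0^2)}{2s}\Big).
\]
If $\phi_0\le\sigma$, the right side is at least $\phi_0$, because $\theta\ge\vartheta(\phi_0)$ and $P\le k$.

If $\phi_0>\sigma$, then by \eqref{A} the right side is at least $h(\pi)$, where $\pi=(a+2P)/(a+b+2P)$. The function $x\mapsto b\psi(x)-(a+2P)x$ is strictly decreasing and vanishes at $h(\pi)$. It is nonnegative at $\phi_0$, since $b\psi(\phi_0)\ge\bar M+j\ge\phi_0(a+2P)$. Hence $h(\pi)\ge\phi_0$, as required.

\emph{Step 4: the case $L_1>L_0$.} Since $\Theta=(1-\theta)(L_1-L_0)-2(Z_1-Z_0)$, we have $Z_1>Z_0$. Then \eqref{rel} gives
\begin{equation}\label{vbound}
v(1-\phi_0)\le v'(1+\phi_0).
\end{equation}
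There are four subcases.

(i) \emph{$j<0$ and $P\ge k$.} By \eqref{B} and $d\le k$, we have $\sigma s-\bar M\le\theta k(1+\sigma^2)/2=\sigma s-a\theta$. So $a\phi_1>\bar M\ge a\theta$, which contradicts $\phi_1<\theta$.

(ii) \emph{$j<0$ and $P<k$.} By \eqref{super}, $a>0$. By \eqref{vbound}, $v'\ge k(1-\sigma_0)/2$. Since $Q\ge\max(k,2v)$, treating $v'\ge k/2$ and $v'<k/2$ separately gives $Qv'\ge k^2(1-\sigma_0^2)/2$. Using \eqref{super} and \eqref{quad},
\[
a(\phi_1-\sigma_0)\ge\frac{\gamma PQ}{2k}-j\ge\frac{\gamma Qv'}{k}\ge\frac{\sigma_0k(1-\sigma_0^2)}2\ge a\big(\vartheta(\sigma_0)-\sigma_0\big).
\]
So $\phi_1\ge\vartheta(\sigma_0)\ge\theta$, again a contradiction.

(iii) \emph{$j\ge0$ and $P\ge k$.} By \eqref{jpos} and \eqref{master}, $(a+W)\Theta\ge(L_1-L_0)(D-C)$. It suffices to show $D\ge C$. With $\epsilon=\sigma s-D$ and $d=P-k$, this reads
\begin{equation}\label{goal}
2k\epsilon/\theta\le d^2+\sigma^2k^2-j^2.
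\end{equation}
We claim that $j\le\sigma k-\epsilon$. If $\phi_1\ge\sigma$, this follows from $j=D-a\phi_1$.

Suppose instead that $\phi_1<\sigma$. Since also $\phi_0\le\bar M/o=h(o/n')\le\sigma$, \eqref{cycle} gives $uv(1-\sigma)^2\le u'v'(1+\sigma)^2$. This rearranges to $(\sigma k-j)(k/\sigma-j)\ge d^2$. Thus $\delta=\sigma k-j$ is nonnegative and satisfies $\delta^2+\delta k(\sigma^{-1}-\sigma)\ge d^2$. If $\epsilon>0$, comparison with the first inequality in \eqref{B} gives $\delta\ge\epsilon$, because $k\le s$. If $\epsilon\le0$, then $\delta\ge\epsilon$ trivially. This proves the claim.

For $\epsilon>0$, \eqref{goal} now follows from the second inequality in \eqref{B}. For $\epsilon\le0$, it follows from $j^2-\sigma^2k^2\le|\epsilon|(j+\sigma k)\le2k|\epsilon|$.

(iv) \emph{$j\ge0$ and $P<k$.} Put $\sigma_1=\bar M/o$, so that $\max(\sigma,\phi_0)\le\sigma_1<1$. Here $u<v$, so \eqref{vbound} gives $u(1-\sigma_1)<v'(1+\sigma_1)$, that is, $j<\sigma_1P$. By \eqref{hyp}, $\phi_1>\sigma_1$. Hence $X_1\ge X_0$, and
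\[
vZ_0\le vZ_1\le v'X_0\le v'X_1.
\]
So \eqref{master} remains true when $u$ is replaced by $v$. The replacement adds $k-P$ to each of $P$, $o$, $j$ and $D$. The new values satisfy $P=k$, $o=s$, $j\ge0$ and $D\ge\sigma_1s\ge\phi_0s$. They also satisfy $\epsilon=\sigma s-D\le0$, and $j\le\sigma k-\epsilon$ because $\phi_1\ge\sigma$. The last line of (iii) gives $D\ge C$ for the new values. Then \eqref{master} gives $\Theta\ge0$, the final contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Take $T$ from \eqref{theta}; it does not depend on $\nu$. If $X_1,X_0,Z_1,Z_0$ all vanish, there is nothing to prove. Otherwise apply Lemma \ref{lem:mode}. In its notation, \eqref{hyp} asks that both $\mu(x_1)-\mu(z_1)$ and $\mu(z_0)-\mu(x_0)$ be at least
\[
\bar M=M\big(\mu(x_1)+\mu(z_1),\ \mu(x_0)+\mu(z_0)\big).
\]
Suppose $\nu x_1$ is the pair $(t,c)$, and put $M_0=M(t+c,n-t-c)$. The errors $e(w)=\mu(w)-\nu(w)$ lie in $[-1,1]$ and sum to $-1$. Hence $r=e(x_1)+e(z_1)$ lies in $[-2,1]$. Since $M$ is nondecreasing and $1$-Lipschitz,
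\[
\bar M=M(t+c-1+r,\ n-t-c-1-r)\le M_0+(-1-r)_+.
\]
On the other hand, $e(x_1)-e(z_1)\ge-2+(-r)_+$ and $t-c\ge M_0+3$. Therefore
\begin{align*}
\mu(x_1)-\mu(z_1)&=t-c-1+e(x_1)-e(z_1)\ge M_0+(-r)_+\ge\bar M,\\
\mu(z_0)-\mu(x_0)&=t-c+e(z_0)-e(x_0)\ge M_0+1\ge\bar M.
\end{align*}
If $\nu z_0$ is the pair $(t,c)$, exchange $x_1$ with $z_0$ and $z_1$ with $x_0$ in this calculation. In both cases $\mu(x_1)\ge t-2\ge1$, so $o>0$. Lemma \ref{lem:ineq} gives $E_\nu\ge0$.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $n=2m$, $o=t+c$ and $\Delta=t-c$. If $\Delta<M(o,n-o)+3$, then $p(t,c)>1/20$.
\end{lemma}

\begin{proof}
Write $p=p(t,c)$ and $c'=m-t$. Within the support of $q_o$,
\begin{equation}\label{ratio}
r_i:=\frac{q_o(t-i)}{q_o(t-i-1)}=\Gamma\,\frac{c+1+i}{c+\Delta-i}\cdot\frac{c'+1+i}{c'+\Delta-i}.
\end{equation}

First let $\Delta\le3$, and consider $\Gamma=1$. If $\Delta\le1$, symmetry of $q_o$ gives $p\ge1/2$. If $\Delta\in\{2,3\}$, the tail from $t-1$ has mass at least $1/2$, and $r_0\ge\Delta^{-2}$. So $p\ge1/10$ for $\Delta=2$ and $p\ge1/20$ for $\Delta=3$. The tail $p$ increases with $\Gamma$, strictly unless it equals one. For $\Delta=3$ the hypothesis forces $\Gamma>1$, so $p>1/20$ in all these cases.

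Now let $\Delta\ge4$. By \eqref{Mdef}, the hypothesis implies $r_i>\chi_i(c)\chi_i(c')$, where
\[
\chi_i(x)=\frac{(x+\Delta-3/2)(x+1+i)}{(x+3/2)(x+\Delta-i)}.
\]
We have $\chi_0(0)\ge5/12$, and $\chi_0(x)\ge1/2$ for $x\ge1$. Also $\chi_i\ge1$ for $i\ge1$, and $\chi_i(0)\ge2$ for $i\ge2$.

If $\min(c,c')=0$, then $t$ is the largest point of the support, and
\[
1/p<1+(12/5)^2\big(1+1+\tfrac12+\tfrac14+\cdots\big)<20.
\]

If $c,c'\ge1$, then $r_0>1/4$ and $r_1>1$. So $\Prob(S\ge t-2)<9p$ for $S\sim q_o$. Put $V=2S-o$. Clearing denominators in \eqref{ratio} and summing over the support gives
\[
\E(o+V)(n-o+V)=\Gamma\,\E(o-V)(n-o-V).
\]
By Jensen's inequality, $n\E V\ge\gamma\{o(n-o)+(\E V)^2\}$. So $\E V\ge M(o,n-o)>\Delta-3$ by \eqref{quad}, that is, $\E S>t-3/2$. Now (F2) gives $\Prob(S\ge t-2)\ge1/2$, and hence $p>1/18$.
\end{proof}

\subsection{Proofs for Bernoulli Experiments}

Conditioning on two of the trials shows that, for integers $t>c\ge0$,
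\begin{equation}\label{diag}
\bar p(t+1,c+1)-\bar p(t,c)=\kappa^t(1-\kappa)^{c+1}\Big\{\kappa\binom{t+c}{t-1}-(1-\kappa)\binom{t+c}{t}\Big\}\ge0.
\end{equation}
For $\kappa=1/2$ this comparison appears in both \cite{sdt} and \cite{wilson}.

\begin{proof}[Proof of Theorem \ref{thm:bre}]
Let $k$ units have type $(1,0)$. These always have $A_i=Y_i$. At least $k$ units have type $(0,1)$, and these never do. Every other unit has $A_i=Y_i$ with probability at most $\kappa$. So $K$ is stochastically at most $k+\Bin(n-2k,\kappa)$.

Let $t\le n$ be the least integer with $\bar p(t,n-t)\le\alpha$; if there is none, the test never rejects. Since $\alpha\le1/2\le\kappa$, we have $t>n/2$. If $t>n-k$, then $\Prob(K\ge t)=0$. Otherwise \eqref{diag} gives
\[
\Prob(K\ge t)\le\bar p(t-k,n-t-k)\le\bar p(t,n-t)\le\alpha.\qedhere
\]
\end{proof}

\subsection{Proofs for Matched Pairs}

\begin{proof}[Proof of Theorem \ref{thm:mp}]
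Let $R$ be the set of $(N_+,N_-)$ satisfying both conditions. It is monotone. By \eqref{diag}, it is also closed under subtracting $(1,1)$ when both counts are positive.

The treated-minus-control difference in a pair has two possible values in $\{-1,0,1\}$, one for each assignment. The sum of all these values is $n\tau\le0$. By monotonicity, we may raise values until the sum is zero, and then give the larger value in each pair probability $\kappa$. Each pair now contributes one of the factors
\[
1,\quad L=\kappa x+(1-\kappa)y,\quad U=\kappa x+1-\kappa,\quad V=\kappa+(1-\kappa)y,\quad x,\quad y
\]
to $\E x^{N_+}y^{N_-}$. The corresponding sums of values are $0,0,1,-1,2,-2$. As in \cite{sdt}, the last four kinds can therefore be grouped into products $UV$, $xy$, $xV^2$ and $yU^2$.

Subtracting $(1,1)$ turns $xy$ into $1$. For $xV^2$ and $yU^2$, subtract $(1,1)$ from the outcome of degree three, and with probability $1/2$ from the outcome $xy$. Both become
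\[
\kappa^2x+\kappa(1-\kappa)(1+xy)+(1-\kappa)^2y=UV.
\]
These operations cannot decrease $\Prob(R)$. So we may assume that the generating function is $L^a(UV)^k$.

Consider the balanced model \eqref{model} with $a$ units of type $(1,1)$ and $k$ of each of the types $(1,0)$ and $(0,1)$, all of weight $1$. Add $b$ units of type $(0,0)$ and weight $1/\Gamma$, and let $b\to\infty$ with $a+b$ even. A given assignment that treats $r$ of the first $a+2k$ units has probability proportional to $\Gamma^r\binom b{m-r}$. Ratios of these binomial coefficients tend to one, so these units are in the limit treated independently with probability $\kappa$. Thus $(O_T,O_C)$ converges in law to $(N_+,N_-)$, on a fixed finite set.

On that set $p(t,c)\to\bar p(t,c)$ and $M(t+c,n-t-c)\uparrow\gamma(t+c)$. Applying \eqref{main} at any level $\alpha'\in(\alpha,1)$ gives $\Prob(R)\le\alpha'$. Hence $\Prob(R)\le\alpha$.

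Finally, suppose $t-c<\gamma(t+c)+3$. Passing to the limit in Lemma \ref{lem:gate} gives $\bar p(t,c)\ge1/20$. If $\Gamma>1$, the same bound holds for a slightly smaller $\Gamma$. Since $\bar p$ is strictly increasing in $\Gamma$ unless it equals one, $\bar p(t,c)>1/20$. If $\Gamma=1$, then $t-c\le2$, and the proof of that lemma gives $\bar p(t,c)\ge1/10$.
\end{proof}

\subsection{Proofs for Unbalanced Experiments}

\begin{proof}[Proof of Theorem \ref{thm:unb}]
As before, assume $\tau=0$. Put $s=\sum_iY_i(1)=\sum_iY_i(0)$ and $S_y=\sum_iA_iY_i(y)$. Then $(O_T,O_C)=(S_1,s-S_0)$. By monotonicity,
\[
p_\Gamma^+\ge\min\{p(S_1,s-S_1),\ p(S_0,s-S_0)\}.
\]
The two terms are the sensitivity bounds for the sharp tables with outcomes $Y_i(1)$ and $Y_i(0)$. Each is a valid $p$-value under \eqref{model}, and a union bound completes the proof.
\end{proof}

\subsection{Failure of Conditional Validity}

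\begin{example}\label{ex}
Take $k$ units of each of the types $(1,0)$ and $(0,1)$, with weight $1$, and $2r$ units of type $(0,0)$, with weight $1/\Gamma$. Then $\tau=0$, and with equal arms
\[
\Prob(O_T=t,O_C=c)\propto\binom kt\binom kc\binom{2r}{r-t+c}\Gamma^{t-c}.
\]
As $k,r\to\infty$, the law of $O_T$ given $O=o$ tends to a binomial law with odds $\Gamma^2$, whereas $q_o$ tends to one with odds $\Gamma$. For $\Gamma=2$ and $o=8$, the outcome $(8,0)$ has limiting $p$-value $(2/3)^8<0.04$ and limiting conditional probability $(4/5)^8>0.16$. Theorem \ref{thm:cre} shows that such excess rejections at some totals are always offset at others.
\end{example}

\end{document}
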